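\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\GE}{\mathcal{G}^{\mathrm{E}}}
\newcommand{\GL}{\mathcal{G}^{\mathrm{L}}}
\newcommand{\AsE}{\textup{(A3$^{\mathrm E}$)}}
\newcommand{\AsL}{\textup{(A3$^{\mathrm L}$)}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1.5ex plus 0.5ex minus 0.2ex}{-1em}{\normalfont\normalsize\bfseries}}
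\makeatother

\title[The Fokker--Planck Adjoint Correspondence by Translating Paths]{The Adjoint Correspondence in Fokker--Planck Optimization: A Short Proof by Translating Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hellmuth, Li and Yang showed that the backward Kolmogorov adjoint and the pathwise adjoint give the same gradient for a terminal objective constrained by the Fokker--Planck equation. We give a short proof under their assumptions: constant diffusion, a $C^{1,\theta}_b$ drift, a moment condition on the initial law, and an objective whose first variation is regular in space and Lipschitz in the Wasserstein distance. The proof applies It\^o's formula to the Kolmogorov adjoint along a trajectory shifted by a constant vector, and along a trajectory with perturbed drift. It uses no linearized dynamics, no Jacobian of the flow and no third derivatives. Their convergence rates for the Eulerian and Lagrangian particle gradients then follow from one sampling inequality and the Fournier--Guillin bound, with no use of Schauder estimates.
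\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} Fokker--Planck equation, backward Kolmogorov equation, pathwise adjoint, It\^o's formula, particle methods}
\end{quote}

\section{Introduction}

Gradient methods for steering a probability distribution require the derivative of an objective with respect to the drift. Consider a terminal objective $\J(\rho_T)$, where
\begin{equation}\label{eq:FP}
\partial_t\rho_t+\nabla\cdot(a\rho_t)=\Delta\rho_t,\qquad x\in\R^d,\quad t\in(0,T].
\end{equation}
Write $g_\nu=\frac{\delta\J}{\delta\rho}(\nu)$ for the first variation at a measure $\nu$, and put $g=g_{\rho_T}$. The gradient $\G=\delta\J/\delta a$ can be computed from either of two adjoints. The macroscopic, or Eulerian, adjoint $\mu$ solves
\begin{equation}\label{eq:K}
\partial_t\mu+a\cdot\nabla\mu+\Delta\mu=0
\end{equation}
with $\mu_T=g$. The microscopic, or Lagrangian, adjoint $Y$ is attached to a trajectory of
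\begin{equation}\label{eq:X}
\mathrm dX_t=a(X_t)\dd t+\sqrt2\dd W_t,
\end{equation}
where $X_0\sim\rho_0$, so that $\mathrm{Law}(X_t)=\rho_t$. It solves the linear ODE
\begin{equation}\label{eq:Y}
\mathrm dY_t=-\nabla a(X_t)^\top Y_t\dd t
\end{equation}
with $Y_T=\nabla g(X_T)$, where $(\nabla a)_{ij}=\partial_ja_i$.

Hellmuth, Li and Yang \cite{HLY} proved that $Y_t$ averages to $\nabla\mu(t,X_t)$ given $X_t$, and that both adjoints represent $\G$. Their proof has three linearizations: of \eqref{eq:FP} in the drift, of \eqref{eq:X} in the drift, and of \eqref{eq:X} in the starting point. Each is followed by its own duality computation. None of the linearized variables occurs in the conclusion, which suggests a question.

\medskip
\begin{center}
\emph{Can the two adjoints be compared without linearizing the dynamics?}
\end{center}
\medskip

They can, because the noise is additive. For a fixed vector $v$, the translated path $X_t+\eps v$ has the same noise as $X_t$. It fails to solve \eqref{eq:X} only by the explicit drift defect
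\[
a(X_t+\eps v)-a(X_t)=\eps\,\nabla a(X_t)v+o(\eps).
\]
In It\^o's formula for $\mu(t,X_t+\eps v)$, this defect is paired with $\nabla\mu$. At first order in $\eps$, the formula says that $\nabla\mu(t,X_t)$ solves \eqref{eq:Y} up to a martingale.

From this observation we recover Theorems~1--5 of \cite{HLY}, and we keep their numbering. The hypotheses are those of \cite{HLY}, recalled in Assumption~\ref{ass}: $a\in C^{1,\theta}_b$, a moment of $\rho_0$, and an Eulerian or a Lagrangian condition on the regularity of $g_\nu$ and its $W_1$-Lipschitz dependence on $\nu$.

\begin{itemize}
\item \textbf{Continuum correspondence.} Under both conditions on $g_\nu$,
\[
\E(Y_t\mid X_t)=\nabla\mu(t,X_t),\qquad
\G=\int_0^T\nabla\mu_t\,\rho_t\dd t=\E\int_0^TY_t\,\delta_{X_t}\dd t .
\]
This is the main theorem. Its proof uses It\^o's formula, Gronwall's lemma and dominated convergence.

\item \textbf{Eulerian discretization.} Under the Eulerian condition, the gradient built from $N$ particles and the adjoint PDE has mean error $\mathcal O(\alpha(N))$ against each $C^1_c$ test field, where
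\begin{equation}\label{eq:alpha}
\alpha(N)=\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2}\log(1+N),&d=2,\\ N^{-1/d},&d>2.\end{cases}
\end{equation}
The correspondence supplies the stability bound that \cite{HLY} takes from Schauder theory. A time step $\tau\le1$ adds $\mathcal O(\tau^{1/2})$, and the $C^{3,\theta}$ hypothesis used for this in \cite{HLY} is not needed.

\item \textbf{Lagrangian discretization.} Under the Lagrangian condition, the gradient built from $N$ pathwise adjoints has mean error $\mathcal O(\alpha(N))$ in the same sense. If $\nabla a$ and $\nabla g$ are Lipschitz, a time step $\tau\le1$ adds $\mathcal O(\tau^{1/2})$.
\end{itemize}

Sections~\ref{sec:cont}, \ref{sec:E} and \ref{sec:L} treat these items in turn. Appendix~\ref{app} contains the sampling and time-stepping bounds, which are used only for the discretizations.

\paragraph{Relation to existing work.}
The conditional identity is a form of the classical derivative formula for diffusion semigroups, and two proofs are in common use. The first differentiates the Feynman--Kac formula through the stochastic flow \cite{Kunita} and pairs the Jacobian with $Y$. This is the route of \cite{HLY}. Differentiation through the flow also underlies adjoint matching; see \cite{DDKC} and \cite[Appendix~D.2]{BB}.

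The second proof differentiates \eqref{eq:K} and applies It\^o's formula to $\nabla\mu$. It belongs to the martingale approach to derivative formulas \cite{EL,Thalmaier}, and in control theory it links the maximum principle to dynamic programming \cite[Chapter~5, Theorem~4.1]{YZ}. It needs third spatial derivatives of $\mu$, so for $C^{2,\theta}$ terminal data it needs a further regularity or approximation argument. Our proof is closest to this one. We apply It\^o's formula first and take a difference quotient afterwards, so that only the derivatives already present in \eqref{eq:K} occur. Replacing a derivative of an equation by a translation is the idea of Nirenberg's difference quotient method \cite{Nirenberg}. Our last step, which identifies the conditional mean of the pathwise adjoint with the adapted solution of the same linear equation, is known; see \cite{DH,FSZ} and \cite[Section~III-D]{MT}.

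For the gradient we use the exact increment identity \eqref{eq:increment}. It is a form of Duhamel's formula, and Chertovskih, Pogodaev, Staritsyn and Aguiar \cite{CPSA} use such identities in the control of diffusions. For the particle estimates we freeze the terminal measure at $\rho_T$. This device comes from the Lagrangian analysis in \cite{HLY}, and we apply it to all four estimators. Apart from the removal of one hypothesis in Theorem~\ref{thm:Etau}, the theorems are due to \cite{HLY}. The contribution of this note is the shorter proof.

\section{Continuum Correspondence}\label{sec:cont}

We fix the setting, state the correspondence, and derive it from one martingale. Throughout, $W$ is a Brownian motion for a filtration $(\F_t)$ satisfying the usual conditions, and $X_0$ is $\F_0$-measurable. We write $\Pq$ for the probability measures on $\R^d$ with finite $q$-th moment and $W_1(\cdot,\cdot)$ for the Wasserstein distance. We also set
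\[
L=\|\nabla a\|_\infty,\qquad \|f\|_{(m)}=\sup_x\frac{|f(x)|}{(1+|x|)^m}.
\]
The first variation has its usual meaning: each $g_\nu$ is integrable against the measures in $\Pq$, and along a segment $\nu_s=\nu+s(\nu'-\nu)$ in $\Pq$,
\begin{equation}\label{eq:variation}
\frac{\mathrm d}{\mathrm ds}\J(\nu_s)=\int g_{\nu_s}\dd(\nu'-\nu),\qquad 0\le s\le1 .
\end{equation}

\begin{assumption}[\cite{HLY}]\label{ass}
Fix $\theta\in(0,1)$. Each theorem specifies which of the following it uses.
\begin{enumerate}
\item[(A1)] $a\in C^{1,\theta}_b(\R^d;\R^d)$.
\item[(A2)] $\rho_0\in\Pq$, where $q=2$ if $d>2$, and $q>2$ if $d\le2$.
\item[\AsE] For some polynomial $\mathfrak p>0$, some constant $C_J$ and all $\nu,\nu'\in\Pq$,
\[
g_\nu\in C^{2,\theta}_{\mathfrak p},\qquad \|g_\nu-g_{\nu'}\|_{C^{2,\theta}_{\mathfrak p}}\le C_JW_1(\nu,\nu'),
\]
where $\|f\|_{C^{2,\theta}_{\mathfrak p}}=\sum_{|\beta|\le2}\|D^\beta f/\mathfrak p\|_{C^\theta_b}$.
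\item[\AsL] For some constant $C_J$ and all $\nu,\nu'\in\Pq$,
\[
\nabla g_\nu\in L^2(\nu),\qquad \|\nabla g_\nu-\nabla g_{\nu'}\|_\infty\le C_JW_1(\nu,\nu').
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:solution}
By a \emph{solution} of \eqref{eq:K} we mean a classical solution $u\in C^{1,2}([0,T]\times\R^d)$ such that $u$ and $\nabla u$ grow at most polynomially in $x$, uniformly in $t$. This class contains the one used in \cite{HLY}. Under (A1), every terminal value in $C^{2,\theta}_{\mathfrak p}$ has such a solution \cite{Lorenzi}. As in \cite{HLY}, this fact ensures that the adjoints named in the statements exist. No estimate from parabolic theory enters the proofs.
\end{remark}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)}, \AsE{} and \AsL. Let $\rho,\mu,X,Y$ be as in \eqref{eq:FP}--\eqref{eq:Y}, with $\mu_T=g$ and $Y_T=\nabla g(X_T)$. Then, for every $t\in[0,T]$,
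\begin{equation}\label{eq:connection}
\E(Y_t\mid X_t=x)=\nabla\mu(t,x)\qquad\text{for $\rho_t$-almost every }x.
\end{equation}
Moreover, let $\phi\in C^1_c(\R^d;\R^d)$, and let $\rho^\eps$ be the solution of \eqref{eq:FP} with drift $a+\eps\phi$ and initial law $\rho_0$. Then $\frac{\mathrm d}{\mathrm d\eps}\J(\rho_T^\eps)\big|_{\eps=0}=\langle\G,\phi\rangle$, where
\begin{equation}\label{eq:gradient}
\G=\int_0^T\nabla\mu_t\,\rho_t\dd t=\E\int_0^TY_t\,\delta_{X_t}\dd t .
\end{equation}
\end{theorem}

\paragraph{Discussion.}
Both assertions come from evaluating a solution of \eqref{eq:K} along a process
\begin{equation}\label{eq:Z}
\mathrm dZ_t=b_t\dd t+\sqrt2\dd W_t,\qquad r\le t\le T,
\end{equation}
where $b$ is bounded, continuous and adapted, and $Z_r$ is bounded and $\F_r$-measurable. Translating $X$ gives \eqref{eq:connection}, and changing its drift gives \eqref{eq:gradient}. We will use two immediate bounds:
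\begin{gather}
\sup_{t}|Z_t-Z_r|\le T\|b\|_\infty+\sqrt2\sup_t|W_t-W_r|,\label{eq:moments}\\
|Y_t|\le e^{LT}|Y_T|\quad\text{for every solution of \eqref{eq:Y}}.\label{eq:Ybound}
\end{gather}
The right side of \eqref{eq:moments} has moments of all orders. That inequality holds for any initial value, so $\rho_T$ and $\rho_T^\eps$ lie in $\Pq$. The bound \eqref{eq:Ybound} is Gronwall's lemma.

\begin{lemma}\label{lem:ito}
Assume \textup{(A1)}. If $u$ is a solution of \eqref{eq:K} and $Z$ is as in \eqref{eq:Z}, then
\[
M_t=u(t,Z_t)+\int_r^t\big(a(Z_s)-b_s\big)\cdot\nabla u(s,Z_s)\dd s
\]
is a martingale on $[r,T]$.
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{eq:K} give $\mathrm dM_t=\sqrt2\,\nabla u(t,Z_t)\cdot\mathrm dW_t$. The integrand is square integrable by \eqref{eq:moments} and polynomial growth.
\end{proof}

\begin{proposition}\label{prop:shift}
Assume \textup{(A1)}, and let $u$ be a solution of \eqref{eq:K}. Let $(X,Y)$ solve \eqref{eq:X}--\eqref{eq:Y} on $[r,T]$, with $X_r$ bounded and $\F_r$-measurable and $Y_T=\nabla u(T,X_T)$. Then
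\[
\E(Y_t\mid\F_t)=\nabla u(t,X_t),\qquad r\le t\le T.
\]
\end{proposition}

\begin{proof}
Put $P_t=\nabla u(t,X_t)$ and $A_t=\nabla a(X_t)^\top$, and fix $v\in\R^d$. The process $Z=X+\eps v$ has drift $b=a(X)$. By Lemma~\ref{lem:ito},
\[
M^\eps_t=u(t,X_t+\eps v)+\int_r^t\big(a(X_s+\eps v)-a(X_s)\big)\cdot\nabla u(s,X_s+\eps v)\dd s
\]
is a martingale. As $\eps\to0$,
\[
\frac{M_t^\eps-M_t^0}{\eps}\longrightarrow v\cdot\Big(P_t+\int_r^tA_sP_s\dd s\Big).
\]
The convergence holds in $L^1$, since for $|\eps|\le1$ the mean value theorem bounds the quotients by $C\sup_s(1+|X_s|)^m$ for some $m$. Hence $P_t+\int_r^tA_sP_s\dd s$ is a martingale. Since $P_T=Y_T$, this and \eqref{eq:Y} give
\[
P_t=\E\Big(Y_T+\int_t^TA_sP_s\dd s\Bigm|\F_t\Big),\qquad Y_t=Y_T+\int_t^TA_sY_s\dd s .
\]
Let $D_t$ be a measurable version of $\E(Y_t\mid\F_t)-P_t$. Because $A_s$ is $\F_s$-measurable, subtraction yields $D_t=\E\big(\int_t^TA_sD_s\dd s\mid\F_t\big)$. Thus the bounded function $t\mapsto\E|D_t|$ satisfies $\E|D_t|\le L\int_t^T\E|D_s|\dd s$, and it vanishes by Gronwall's lemma.
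\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X^\eps$ solve \eqref{eq:X} with drift $a+\eps\phi$ and the same $X_0$ and $W$. Put $F(t,x)=\phi(x)\cdot\nabla\mu(t,x)$, a bounded continuous function. We claim that $\E(Y_t\mid\F_t)=\nabla\mu(t,X_t)$ and
\begin{equation}\label{eq:increment}
\E\,g(X_T^\eps)-\E\,g(X_T)=\eps\,\E\int_0^TF(t,X^\eps_t)\dd t .
\end{equation}
For bounded $X_0$, the first identity is Proposition~\ref{prop:shift}. The second follows by taking expectations in Lemma~\ref{lem:ito} for $Z=X^\eps$ and $Z=X$ and subtracting. For general $X_0$, apply this case conditionally on the event $\{|X_0|\le n\}\in\F_0$ and let $n\to\infty$. The limit is justified because $g(X_T^\eps)$, $g(X_T)$ and $Y_t$ are integrable, the last by \eqref{eq:Ybound} and \AsL. Conditioning the first identity on $X_t$ proves \eqref{eq:connection}.

Gronwall's lemma gives $|X^\eps_t-X_t|\le|\eps|Te^{LT}\|\phi\|_\infty$, so $W_1(\rho_T^\eps,\rho_T)=\mathcal O(|\eps|)$. By \eqref{eq:variation} and the mean value theorem, $\J(\rho^\eps_T)-\J(\rho_T)=\int g_\nu\dd(\rho_T^\eps-\rho_T)$ for some $\nu$ on the segment from $\rho_T$ to $\rho_T^\eps$. By \AsL, the function $g_\nu-g$ has Lipschitz constant at most $C_JW_1(\rho_T^\eps,\rho_T)$. Replacing $g_\nu$ by $g$ therefore changes the integral by $\mathcal O(\eps^2)$, and \eqref{eq:increment} gives
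\[
\frac{\J(\rho_T^\eps)-\J(\rho_T)}{\eps}=\E\int_0^TF(t,X_t^\eps)\dd t+\mathcal O(|\eps|)\longrightarrow\E\int_0^T\phi(X_t)\cdot\nabla\mu(t,X_t)\dd t .
\]
This is the first expression in \eqref{eq:gradient}, tested against $\phi$. By \eqref{eq:connection} it equals $\E\int_0^T\phi(X_t)\cdot Y_t\dd t$, which is the second.
\end{proof}

Proposition~\ref{prop:shift} also transfers the ODE bound \eqref{eq:Ybound} to the PDE.

\begin{corollary}\label{cor:bound}
Assume \textup{(A1)} and let $m\ge0$. Every solution $u$ of \eqref{eq:K} satisfies
\[
\sup_t\|\nabla u_t\|_{(m)}\le C\|\nabla u_T\|_{(m)},
\]
where $C$ depends only on $m$, $d$, $T$ and $\|a\|_{C^1}$.
\end{corollary}

\begin{proof}
Start $X$ at the point $x$ at time $t$. By Proposition~\ref{prop:shift} and \eqref{eq:Ybound},
\[
|\nabla u(t,x)|=|\E Y_t|\le e^{LT}\|\nabla u_T\|_{(m)}\,\E(1+|X_T|)^m .
\]
By \eqref{eq:moments}, the last expectation is at most $C(1+|x|)^m$.
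\end{proof}

\begin{remark}
Compactly supported directions determine $\G$, but the derivative formula holds for every bounded Lipschitz $\phi$. Indeed, \AsL{} implies that $\nabla g\in L^2(\nu)$ for all $\nu\in\Pq$. This forces $\|\nabla g\|_{(q/2)}<\infty$: points with $|\nabla g(x_n)|^2\ge2^n(1+|x_n|)^q$ would give a contradiction for $\nu$ proportional to $\sum_n2^{-n}(1+|x_n|)^{-q}\delta_{x_n}$. Corollary~\ref{cor:bound} then gives $|F(t,X_t^\eps)|\le C(1+|X_t|)^{q/2}$ for $|\eps|\le1$. This integrable bound replaces the boundedness of $F$ in the proof.
\end{remark}

\section{Eulerian Formulation}\label{sec:E}

Let $X_1,\dots,X_N$ be independent copies of $X$, with empirical law $\rho_t^N=\frac1N\sum_i\delta_{X_{i,t}}$. For $\nu\in\Pq$, let $\mu[\nu]$ be the solution of \eqref{eq:K} with terminal value $g_\nu$. Thus $\mu=\mu[\rho_T]$. The optimize-then-discretize gradient is
\[
\GE_N=\int_0^T\nabla\mu[\rho_T^N]_t\,\rho^N_t\dd t .
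\]
In this section $\G$ denotes the first expression in \eqref{eq:gradient}, which is defined without \AsL. From now on, constants $C$ may depend on $d,T,a,\rho_0,\J$ and $\phi$, but not on $N$ or the time step.

All four convergence proofs use the same inequality. If $S_1,\dots,S_N$ are independent, identically distributed and square integrable, and $\widehat S_1,\dots,\widehat S_N$ are any random variables, then the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:MC}
\E\Big|\frac1N\sum_{i=1}^N\widehat S_i-\E S_1\Big|\le\max_i\E|\widehat S_i-S_i|+\Big(\frac{\E S_1^2}{N}\Big)^{1/2}.
\end{equation}
Since $N^{-1/2}\le2\alpha(N)$, only the first term on the right will need an estimate.

\subsection{Main Theorem}

\begin{theorem}\label{thm:E}
Assume \textup{(A1)}, \textup{(A2)} and \AsE. For every $\phi\in C_c^1(\R^d;\R^d)$,
\[
\E\big|\langle\G-\GE_N,\phi\rangle\big|\le C\alpha(N).
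\]
\end{theorem}

\begin{proof}
Put $F_\nu=\phi\cdot\nabla\mu[\nu]$ and $F=F_{\rho_T}$. Apply Corollary~\ref{cor:bound} to $\mu[\nu]-\mu[\nu']$ with $m=\deg\mathfrak p$. By \AsE{} and the compact support of $\phi$,
\begin{equation}\label{eq:stability}
\|F_\nu-F_{\nu'}\|_\infty\le CW_1(\nu,\nu').
\end{equation}
In \eqref{eq:MC}, take
\[
S_i=\int_0^TF(t,X_{i,t})\dd t,\qquad \widehat S_i=\int_0^TF_{\rho_T^N}(t,X_{i,t})\dd t .
\]
The $S_i$ are bounded and have mean $\langle\G,\phi\rangle$, and the $\widehat S_i$ average to $\langle\GE_N,\phi\rangle$. By \eqref{eq:stability}, $|\widehat S_i-S_i|\le CW_1(\rho_T^N,\rho_T)$. The sampling bound \eqref{eq:FG} finishes the proof.
\end{proof}

\begin{remark}
The function $F$ is Lipschitz in $x$, uniformly in $t$. Hence \eqref{eq:stability} also covers an arbitrary approximation $\rho'\in C([0,T];\Pq)$ of $\rho$:
\[
\Big|\langle\G,\phi\rangle-\int_0^T\!\!\int F_{\rho'_T}\dd\rho'_t\dd t\Big|\le C\Big(\int_0^TW_1(\rho_t,\rho_t')\dd t+W_1(\rho_T,\rho'_T)\Big).
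\]
\end{remark}

\subsection{Extension to the discrete-in-time setting}

Let $\tau=T/K\le1$ and $t_k=k\tau$. We drive the Euler--Maruyama scheme by the Brownian motion of the exact path, which does not affect the law of the estimators:
\begin{equation}\label{eq:EM}
X^\tau_{k+1}=X^\tau_k+\tau a(X_k^\tau)+\sqrt2\,(W_{t_{k+1}}-W_{t_k}),\qquad X_0^\tau=X_0 .
\end{equation}
For $t\in[t_k,t_{k+1})$, write $\underline t=t_k$ and $\overline X_t=X^\tau_k$. The time-stepping error of a path is measured by
\begin{equation}\label{eq:R}
R=\tau^{1/2}+|X_K^\tau-X_T|+\int_0^T|\overline X_t-X_t|\dd t ,
\end{equation}
and $\E R^2\le C\tau$ by Lemma~\ref{lem:euler}(a). A subscript $i$ denotes the same objects for particle $i$. Let $\rho_T^{N,\tau}=\frac1N\sum_i\delta_{X^\tau_{i,K}}$. Matching $X^\tau_{i,K}$ with $X_{i,T}$ and using \eqref{eq:FG}, we obtain
\begin{equation}\label{eq:Wtau}
\E W_1(\rho_T^{N,\tau},\rho_T)\le\E W_1(\rho_T^N,\rho_T)+\E R\le C\big(\alpha(N)+\tau^{1/2}\big).
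\end{equation}
As in \cite{HLY}, the adjoint PDE is solved exactly, and the time-discrete gradient is
\[
\GE_{N,\tau}=\frac1N\sum_{i=1}^N\int_0^T\nabla\mu[\rho_T^{N,\tau}](\underline t,\overline X_{i,t})\,\delta_{\overline X_{i,t}}\dd t .
\]

\begin{theorem}\label{thm:Etau}
Assume \textup{(A1)}, \textup{(A2)} and \AsE. For every $\phi\in C_c^1(\R^d;\R^d)$ and $\tau=T/K\le1$,
\[
\E\big|\langle\G-\GE_{N,\tau},\phi\rangle\big|\le C\big(\alpha(N)+\tau^{1/2}\big).
\]
\end{theorem}

\begin{proof}
By continuity, $\partial_t\mu$ and $\nabla^2\mu$ are bounded for $t\in[0,T]$ and $x$ within distance $1$ of $\operatorname{supp}\phi$. Take $h=\tau^{1/2}$ and $x\in\operatorname{supp}\phi$. Then $\partial_j\mu(t,x)$ differs from $\big(\mu(t,x+he_j)-\mu(t,x)\big)/h$ by at most $Ch$. This quotient changes by at most $C\tau/h$ between the times $\underline t$ and $t$. Since $F$ is also Lipschitz in space,
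\[
|F(\underline t,x)-F(t,y)|\le C\big(\tau^{1/2}+|x-y|\big)\qquad\text{for all }x,y\in\R^d.
\]
Keep $S_i$ as before and take $\widehat S_i=\int_0^TF_{\rho_T^{N,\tau}}(\underline t,\overline X_{i,t})\dd t$. The last estimate and \eqref{eq:stability} give
\[
|\widehat S_i-S_i|\le C\big(W_1(\rho_T^{N,\tau},\rho_T)+R_i\big).
\]
Now apply \eqref{eq:MC}, \eqref{eq:Wtau} and $\E R_i\le C\tau^{1/2}$.
\end{proof}

\section{Lagrangian Formulation}\label{sec:L}

Let $Y_i$ solve \eqref{eq:Y} along $X_i$ with $Y_{i,T}=\nabla g_{\rho^N_T}(X_{i,T})$. The discretize-then-optimize gradient is
\[
\GL_N=\frac1N\sum_{i=1}^N\int_0^TY_{i,t}\,\delta_{X_{i,t}}\dd t .
\]
In this section $\G$ denotes the second expression in \eqref{eq:gradient}, which is defined without \AsE. We follow the decomposition of \cite[Section~4]{HLY}, except that the quadrature and time-stepping errors are estimated together.

\subsection{Main Theorem}

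\begin{theorem}\label{thm:L}
Assume \textup{(A1)}, \textup{(A2)} and \AsL. For every $\phi\in C_c^1(\R^d;\R^d)$,
\[
\E\big|\langle\G-\GL_N,\phi\rangle\big|\le C\alpha(N).
\]
\end{theorem}

\begin{proof}
Let $\widetilde Y_i$ solve \eqref{eq:Y} along $X_i$ with $\widetilde Y_{i,T}=\nabla g(X_{i,T})$, and take
\[
S_i=\int_0^T\phi(X_{i,t})\cdot\widetilde Y_{i,t}\dd t,\qquad\widehat S_i=\int_0^T\phi(X_{i,t})\cdot Y_{i,t}\dd t .
\]
The $S_i$ are independent and identically distributed with mean $\langle\G,\phi\rangle$. They are square integrable by \eqref{eq:Ybound} and \AsL. The same two facts, applied to the solution $Y_i-\widetilde Y_i$ of \eqref{eq:Y}, give $|\widehat S_i-S_i|\le CW_1(\rho_T^N,\rho_T)$. Conclude by \eqref{eq:MC} and \eqref{eq:FG}.
\end{proof}

\subsection{Extension to the discrete-in-time setting}

Along \eqref{eq:EM}, the adjoint ODE is replaced by
\begin{equation}\label{eq:Yscheme}
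Y^\tau_k=\big(I+\tau\nabla a(X_k^\tau)^\top\big)Y^\tau_{k+1},\qquad \overline Y_t=Y_k^\tau\quad\text{for }t\in[t_k,t_{k+1}).
\end{equation}
For particle $i$ the terminal value is $Y^\tau_{i,K}=\nabla g_{\rho_T^{N,\tau}}(X^\tau_{i,K})$, and the resulting gradient is
\[
\GL_{N,\tau}=\frac1N\sum_{i=1}^N\int_0^T\overline Y_{i,t}\,\delta_{\overline X_{i,t}}\dd t .
\]

\begin{theorem}\label{thm:Ltau}
Assume \textup{(A1)}, \textup{(A2)} and \AsL, and let $\nabla a$ and $\nabla g$ be Lipschitz. For every $\phi\in C_c^1(\R^d;\R^d)$ and $\tau=T/K\le1$,
\[
\E\big|\langle\G-\GL_{N,\tau},\phi\rangle\big|\le C\big(\alpha(N)+\tau^{1/2}\big).
\]
\end{theorem}

The two Lipschitz conditions follow from the hypotheses $a\in W^{2,\infty}$ and (A5) of \cite[Theorem~5]{HLY}.

\begin{proof}
Keep $S_i$ as in the preceding proof and take $\widehat S_i=\int_0^T\phi(\overline X_{i,t})\cdot\overline Y_{i,t}\dd t$. By \AsL{} and the Lipschitz continuity of $\nabla g$,
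\[
|Y_{i,K}^\tau-\widetilde Y_{i,T}|\le C\big(W_1(\rho_T^{N,\tau},\rho_T)+R_i\big).
\]
Since $\phi$ is bounded and Lipschitz, \eqref{eq:Ybound} and Lemma~\ref{lem:euler}(b) give
\[
|\widehat S_i-S_i|\le C\sup_{t<T}|\overline Y_{i,t}-\widetilde Y_{i,t}|+C|\widetilde Y_{i,T}|R_i
\le CW_1(\rho_T^{N,\tau},\rho_T)+C\big(1+|\widetilde Y_{i,T}|\big)R_i .
\]
By the Cauchy--Schwarz inequality, the last term has mean at most $C\tau^{1/2}$. Conclude by \eqref{eq:MC} and \eqref{eq:Wtau}.
\end{proof}

\section{Conclusion}

The coefficient $\nabla a^\top$ in the pathwise adjoint equation records the failure of the drift to be translation invariant. It\^o's formula along a translated path therefore produces that equation directly from the Kolmogorov adjoint. The same formula gives the gradient, and the resulting correspondence gives the stability needed for the Eulerian particle method. The translation argument relies on additive noise, since a state-dependent diffusion coefficient would add terms containing $\nabla^2\mu$. We have not addressed the question, raised in \cite{HLY}, of whether $\alpha(N)$ can be replaced by $N^{-1/2}$.

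\appendix

\section{A-priori estimates}\label{app}

\subsection{Sampling}

We use the following case of the theorem of Fournier and Guillin \cite[Theorem~1, with $p=1$]{FG}, which is also the source of the rate in \cite{HLY}. Let $q$ be as in (A2), let $\nu\in\Pq$, and let $\nu^N$ be the empirical measure of $N$ independent samples from $\nu$. Then
\begin{equation}\label{eq:FG}
\E W_1(\nu^N,\nu)\le C\alpha(N),
\end{equation}
where $\alpha$ is given by \eqref{eq:alpha} and $C$ depends only on $d$, $q$ and the $q$-th moment of $\nu$. The additional term $N^{-(q-1)/q}$ in \cite{FG} is absorbed because $q\ge2$. We apply \eqref{eq:FG} only to $\nu=\rho_T$.

\subsection{Time discretization}

The following estimates for Euler schemes are standard; compare \cite{KP} and \cite[Lemma~2]{HLY}. With additive noise, both can be proved path by path.

\begin{lemma}\label{lem:euler}
Assume \textup{(A1)}, let $\tau=T/K\le1$, and define $R$ by \eqref{eq:R}.
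\begin{enumerate}
\item[(a)] $\E R^2\le C\tau$.
\item[(b)] Let $\nabla a$ be Lipschitz. If $Y$ solves \eqref{eq:Y} and $Y^\tau$ solves \eqref{eq:Yscheme}, with any terminal values, then
\[
\sup_{t<T}|\overline Y_t-Y_t|\le C\big(|Y_K^\tau-Y_T|+|Y_T|R\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\omega_t=|X_t-X_{\underline t}|$. Since $a$ is bounded, $\E\omega_t^2\le C\tau$. The noise cancels in $\xi_k=|X_k^\tau-X_{t_k}|$, so
\[
\xi_0=0,\qquad \xi_{k+1}\le(1+L\tau)\xi_k+L\int_{t_k}^{t_{k+1}}\omega_t\dd t .
\]
Hence $\max_k\xi_k\le Le^{LT}\int_0^T\omega_t\dd t$. As $|\overline X_t-X_t|\le\omega_t+\max_k\xi_k$, we get $R\le\tau^{1/2}+C\int_0^T\omega_t\dd t$. Squaring and taking expectations proves (a).

(b) By \eqref{eq:Y} and \eqref{eq:Ybound}, $|Y_s-Y_t|\le C|Y_T||s-t|$. The error $\eta_k=Y_k^\tau-Y_{t_k}$ satisfies
\[
\eta_k=\big(I+\tau\nabla a(X_k^\tau)^\top\big)\eta_{k+1}+\int_{t_k}^{t_{k+1}}\Big(\nabla a(\overline X_s)^\top Y_{t_{k+1}}-\nabla a(X_s)^\top Y_s\Big)\dd s .
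\]
The integrand has norm at most $C|Y_T|\big(\tau+|\overline X_s-X_s|\big)$. Iterating backwards gives
\[
\max_k|\eta_k|\le e^{LT}\big(|\eta_K|+C|Y_T|R\big).
\]
Finally, $|\overline Y_t-Y_t|\le\max_k|\eta_k|+C|Y_T|\tau$, and $\tau\le R$.
\end{proof}

\end{document}
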